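# Cloaked Links: The Number of Sensors Needed to Identify Every Sparse Granger Causal Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network Localized Granger Causality (NLGC; Soleimani et al., 2022) infers directed links among $M$ cortical sources from magnetoencephalography (MEG), and relies on sparse interactions to make up for missing sensors. We determine how many sensors sparsity can replace in the worst case. The model is a stable Gaussian vector autoregression of order $K$ with independent innovations and a known lead field. Each source has at most $d$ incoming and $d$ outgoing nonzero coefficients. For $d\ge10$ and large $M$, the least number of sensors that identifies the links of every such network is, up to absolute constants,

$$M\min\Big\{1,\ \frac{Kd\log d}{\log M}\Big\}.$$

The lower bound holds for every lead field, even with unlimited data, and the upper bound holds for almost every lead field. If also $K\ge\log_2M+2$, not one sensor can be saved. These statements allow coefficients of any size. For first-order networks with transition norm at most $\rho$, where $d$ and $d^{-1/2}<\rho<1$ are fixed, we prove a lower bound of order $M^\gamma/\log^5M$ with $\gamma=\log(d\rho^2)/\log d$.

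**Keywords:** MEG, Granger causality, identifiability, sparse vector autoregression, lower bounds

## 1. Introduction

MEG records a few hundred linear mixtures of a larger number of cortical sources. State-space methods estimate Granger causal (GC) links between the sources directly from these mixtures (Cheung et al., 2010). The NLGC method of Soleimani et al. (2022) assumes that the interactions are sparse, while all sources may be active. It fits a latent vector autoregression (VAR) with an $\ell_1$ penalty and tests each link with a de-biased deviance. The proof of the limit law of this statistic takes consistency and an invertible Fisher information as given. This leaves open when sparsity makes the links identifiable at all.

Existing identification results use other information. Geiger et al. (2015) assume non-Gaussian noise or restrictions on the hidden components, together with genericity. Huang et al. (2015) combine known stimuli with sparsity and non-negativity. Mussabayeva et al. (2026) use controlled initial states and local interventions.

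Compressed sensing suggests that sparsity alone should go a long way. A network with $d$ coefficients per source has about $dM$ parameters, and $N$ sensors give about $N^2$ covariances at each lag. Dasarathy et al. (2013) recover a matrix $X$ with $d$ entries per row and column from a random sketch $CXC^\top$ with $N=O(\sqrt{dM}\log M)$, which nearly matches this count. Zhang et al. (2022) give sufficient conditions for learning a static graphical model through a fixed sensing matrix. Vayer et al. (2023) recover well-conditioned sparse precision matrices from a number of independent rank-one measurements close to the parameter count. For the NLGC model, we know of no sensor lower bound beyond such counting.

In this paper, we show that the count is far too optimistic if all sparse networks are to be covered. For stable Gaussian networks with $d\ge10$ and large $M$, we find the required number of sensors up to absolute constants, jointly in $M$, $K$ and $d$. At fixed $K$ and $d$ it has order $M/\log M$. We also show that $\sqrt M$ sensors can be insufficient for well-conditioned networks.

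## 2. Results

### 2.1. Overview of Cloaking

Call a signal *cloaked* if it is a filtered combination of sources that is white and independent of the entire sensor recording. When a cloaked signal drives a source with no outgoing links, the sensors register only extra white noise at that source. This cannot be told apart from the source's own innovation.

A sparse network can produce such a signal. A tree adds up many sources whose lead fields cancel. The partial sums inside the tree would reveal the total, so each one is *masked*. A multiple of another source is added to remove its correlation with the total, and the next vertex subtracts the same multiple. One layer of masking sources serves about $K$ layers of the tree, which is how the model order enters.

The construction is related to path cancellation in causal models (Uhler et al., 2013) and to undetectable inputs in control (Pasqualetti et al., 2013). Here the cancellation must hold at every lag, for an arbitrary lead field, and with few coefficients per source.

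### 2.2. An Illustrative Example

Take the dimensions of the data analysis in Soleimani et al. (2022): $N=155$, $K=2$, and 84 patches with four eigenmodes each, so that $M=336$. Let the lead field be arbitrary, with columns $\mathbf c_a$. Fix a source $i$, and choose all other sources below from other patches.

Any 156 columns are dependent. Hence $\sum_{a\in P}u_a\mathbf c_a=0$ for some nonempty $P$ with $|P|\le156$ and all $u_a\ne0$. Split $P$ into at most nine groups $P_k$ of size at most 18. For each group, pick a member $a_k$ and a new source $h_k$. With unit innovation variances, set

$$r_{k,t}=w_{h_k,t}+\sum_{a\in P_k}u_ax_{a,t-1},\qquad x_{h_k,t}=r_{k,t}-\theta_kx_{a_k,t-1},\qquad \theta_k=\frac{\operatorname{Var}(r_{k,t})}{u_{a_k}}.$$

Every other source equals its own innovation. The signal

$$s_t=\sum_kr_{k,t}=\sum_k\big(x_{h_k,t}+\theta_kx_{a_k,t-1}\big)$$

is white, and it is uncorrelated with each $h_k$ by the choice of $\theta_k$. Its only nonzero covariances with sources are $\operatorname{Cov}(x_{a,t-1},s_t)=u_a$ for $a\in P$. These cancel at the sensors, so $s$ is cloaked.

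Now give source $i$ the equation $x_{i,t}=\alpha s_{t-1}+w'_{i,t}$, with $\alpha^2\operatorname{Var}(s_t)=0.99$ and $\operatorname{Var}(w'_{i,t})=0.01$. The sensor law does not change. In the first network source $i$ is isolated, and in the second it receives 99% of its variance through GC links. Each network has at most 174 nonzero coefficients out of 225,792, with at most 18 in any equation.

### 2.3. The Number of Sensors

The table summarizes Section 4.2 for large $M$.

| Class of networks | Sensors needed to identify all links |
|---|---|
| Stable, $d\ge10$, any $K$ | $\Theta\big(M\min\{1,Kd\log d/\log M\}\big)$ |
| Stable, $d\ge10$, $K\ge\log_2M+2$ | exactly $M$ |
| $K=1$, transition norm at most $\rho$, fixed $d\ge2$ and $d^{-1/2}<\rho<1$ | at least of order $M^\gamma/\log^5M$ |

In the last row, $\gamma>1/2$ exactly when $d\rho^4>1$. For example, $d=16$ and $\rho=0.8$ give $\gamma\approx0.84$.

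## 3. Discussion and Concluding Remarks

These results limit how far the guarantees of NLGC can be extended. Below our lower bounds, sparsity cannot imply that links are consistently detected, whatever the penalty, test statistic or trial duration. This does not contradict the limit theorem of Soleimani et al. (2022) where its regularity conditions hold. It shows that those conditions are additional assumptions about the true network.

The results have several limitations. Our networks are tuned to the lead field, and we do not claim that cortical networks are typically cloaked. The networks in Theorems 1 and 2 may have large coefficients. Theorem 3 avoids this, but we do not claim that its exponent is optimal. The upper bounds concern exact identifiability under a generic lead field and give no algorithm or sample size. Finally, with non-Gaussian innovations our examples are only guaranteed to match in second moments.

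## 4. Theory and Methods

### 4.1. Main Problem Formulation

Consider the stationary model

$$\mathbf y_t=C\mathbf x_t+\mathbf n_t,\qquad \mathbf x_t=\sum_{k=1}^KA_k\mathbf x_{t-k}+\mathbf w_t .$$

The lead field $C=[\mathbf c_1,\dots,\mathbf c_M]\in\mathbb R^{N\times M}$ is known. The noises $\mathbf n_t$ and $\mathbf w_t$ are independent, centered, white and Gaussian. The covariance $R$ of $\mathbf n_t$ is known and may be zero. The covariance $Q$ of $\mathbf w_t$ is diagonal and positive definite.

A *network* is a tuple $(A_1,\dots,A_K,Q)$. For $i\ne j$, it has the GC link $j\mapsto i$ if $[A_k]_{ij}\ne0$ for some $k$. It is *stable* if $\mathcal A(z)=I-\sum_kA_kz^k$ is invertible for $|z|\le1$. It is *$d$-sparse* if, for each $i$, the $i$th rows of $A_1,\dots,A_K$ have at most $d$ nonzero entries in total, and so do the $i$th columns.

The source spectral density is the restriction to the unit circle of

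$$S(z)=\mathcal A(z)^{-1}Q\,\mathcal A(1/z)^{-\top}.$$

Two stable networks give the same sensor law exactly when they give the same $CS(z)C^\top$. We then call them *equivalent*.

Let $N^*(M,K,d)$ be the least $N$ for which some $C$ forces equivalent stable $d$-sparse networks to have the same links. The spectrum $S$ determines the network, because the VAR equation is the unique best linear predictor of $\mathbf x_t$ from its past. Hence $N^*\le M$. Logarithms without a base are natural.

### 4.2. Main Theorems

**Theorem 1.** *Let $d\ge10$, $K\ge1$ and $\mu=\min\{1,Kd\log d/\log M\}$.*

*(a) If $N\le\mu M/256$, then for every $C$ there are sources $i\ne j$ and three equivalent stable $d$-sparse networks. Between $i$ and $j$, the first has no link, the second has only $j\mapsto i$, and the third has only $i\mapsto j$.*

*(b) If $M$ exceeds an absolute constant and $\min\{M,14\mu M\}\le N\le M$, then for Lebesgue-almost every $C$ no two distinct stable $d$-sparse networks are equivalent.*

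*Proof.* See Appendices A.1 and B. ∎

Thus $N^*$ has order $\mu M$. The next result concerns whether even one sensor can be saved.

**Theorem 2.** *Let $d\ge10$.*

*(a) If $4\le M\le\lfloor(d-2)/4\rfloor^{K-2}$, then $N^*=M$. More precisely, every $C$ of rank less than $M$ admits two equivalent stable $d$-sparse networks with different links, both with $Q=I$.*

*(b) If $M\ge(d+1)^{K+7}$, then $N^*<M$.*

*Proof.* See Appendices A.2 and B. ∎

For fixed $d$, compression therefore becomes impossible at a model order of $\Theta(\log M)$.

**Theorem 3.** *Fix $d\ge2$ and $d^{-1/2}<\rho<1$, and put $\gamma=\log(d\rho^2)/\log d$. There is $c=c(d,\rho)>0$ such that the following holds for large $M$ and $N\le cM^\gamma/\log^5M$. For every $C$, there is a set of $O(M/\log M)$ sources such that any $i\ne j$ outside it admit three equivalent $d$-sparse networks as in Theorem 1(a). These networks have $K=1$, $\|A_1\|_2\le\rho$ and $\frac12I\preceq Q\preceq I$. The disputed link has coefficient $\rho/2$.*

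*Proof.* See Appendix C. ∎

The source spectra in Theorem 3 have eigenvalues between $1/8$ and $(1-\rho)^{-2}$.

In each of the three lower bounds, every statistic has the same distribution with and without the disputed link. On these networks, every test of that link has hit rate equal to false alarm rate, so its Youden index is zero.

### 4.3. From Cloaked Signals to Invisible Links

Formally, $s_t=\sum_{k=0}^{K-1}\mathbf f_k^\top\mathbf x_{t-k}$ is *cloaked* if it is white and uncorrelated with $\mathbf y$ at all lags.

**Lemma 1.** *In a stable network, let source $i$ have innovation variance 1, and let column $i$ of every $A_k$ vanish. Let $s$ be a cloaked signal that does not involve $i$. Add $\alpha s_{t-1}$ to the equation of $i$, and change its innovation variance to $q>0$. The new network is stable, and the sensor spectrum changes by*

$$\big(\alpha^2\operatorname{Var}(s_t)+q-1\big)\,\mathbf c_i\mathbf c_i^\top .$$

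*Proof.* Expansion along column $i$ shows that $\det\mathcal A(z)$ is unchanged. The other sources are unchanged and do not depend on $w_i$. Write $\mathbf y_t=\mathbf y_t^\circ+\mathbf c_iw_{i,t}$. Then $w_i$ is independent of $(\mathbf y^\circ,s)$, so $s$ is uncorrelated with $\mathbf y^\circ$. The new recording is $\mathbf y^\circ_t+\mathbf c_i(\alpha s_{t-1}+w'_{i,t})$. The term in parentheses is white and independent of $\mathbf y^\circ$. ∎

Suppose that $x_i$ and $x_j$ are both cloaked, with variances at most 2, unit innovation variances and no outgoing coefficients. For $0<\alpha\le1/2$, apply the lemma in either direction with $q=1-\alpha^2\operatorname{Var}(s_t)\ge1/2$. Together with the original network, this gives the three networks of Theorems 1(a) and 3.

### 4.4. Layered Networks

All constructions start with $Q=I$, and unused sources are isolated. In a *layered* network, source $a$ has a level $\lambda(a)$, and a link $a'\mapsto a$ has lag $\lambda(a')-\lambda(a)\in[1,K]$. Such a network is acyclic and hence stable.

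Put $\xi_a=x_{a,t-\lambda(a)}$ and $\omega_a=w_{a,t-\lambda(a)}$. The $\xi_a$ are linear functions of the $\omega_a$, and different $t$ give independent copies. Any linear combination $s_t$ of the $\xi_a$ is therefore white. Its covariance with $x_{a,t-\tau}$ is $g_a:=\operatorname{Cov}(\xi_a,s_t)$ if $\tau=\lambda(a)$, and zero otherwise. So $s$ is uncorrelated with the sensors exactly when

$$\sum_{a:\,\lambda(a)=\tau}g_a\mathbf c_a=0\quad\text{for every }\tau. \tag{1}$$

## Appendix A. Lower Bounds for Stable Networks

An *in-tree* has all links directed toward its root, and an *out-tree* has all links directed away from it. The *parents* of a vertex are the vertices with links into it.

### A.1. Proof of Theorem 1(a)

Put

$$b=\lfloor d/5\rfloor,\qquad L=\lceil\log_b(2N)\rceil,\qquad p=\lceil L/K\rceil,\qquad \ell_q=\min\{qK,L\}\quad(0\le q\le p).$$

We carry out the construction twice on disjoint sets of sources, once to cloak $x_j$ and once to cloak $x_i$. Step 6 checks that there are enough sources.

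**Step 1: pools.** Choose $2\lceil p/d\rceil$ disjoint sets of sources, called pools, one after another. Each indexes a basis of the span of the columns not previously chosen. Each pool has at most $N$ members, and its span contains every column outside the pools. Give half of the pools to each copy. All sources in Steps 2–4 lie outside the pools.

**Step 2: the tree.** Any $N+1$ columns contain a minimal dependent set, whose linear relation has no zero coefficient. A disjoint union of such sets gives a set $P$ of size $n\in[N,2N]$ with $\sum_{a\in P}u_a\mathbf c_a=0$ and all $u_a\ne0$.

Place $P$ on level $L$, as the leaves of an in-tree with at most $b$ parents per vertex. Level $L-k$ has $n_k=\lceil n/b^k\rceil$ vertices, and the root on level 0 is $j$. For $1\le k\le L-2$ we have $b^k<N\le n$, so $n_k\ge2$ and $n_{k+1}\le2n_k/3$. Hence there are at most $3n_1$ *interior* vertices, meaning those on levels $1,\dots,L-1$.

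For a leaf, let $\xi_a=\omega_a$ and $r_a=u_a\xi_a$. With sums over tree parents, define

$$r_a=\omega_a+\sum_{a'}r_{a'}\quad(a\text{ interior}),\qquad \xi_j=\omega_j+\varepsilon\sum_{a'}r_{a'} .$$

Choose $\varepsilon>0$ so that $\operatorname{Var}(\xi_j)\le2$, and take $s_t=\xi_j$. Each leaf has $g_a=\varepsilon u_a\ne0$, so (1) holds on level $L$.

**Step 3: carriers.** Designate $n_1$ leaves as the carriers on level $\ell_p$. For $q=p-1,\dots,1$, put $n_1$ new carriers on level $\ell_q$. Match each such carrier $e$ with a distinct carrier $e'$ on level $\ell_{q+1}$, and set $\xi_e=\omega_e+\xi_{e'}$. Then $g_e=g_{e'}\ne0$.

**Step 4: masks.** For an interior vertex on one of the levels $\ell_q$, set $\xi_a=r_a$. If instead $\ell_{q-1}<\lambda(a)<\ell_q$, assign to $a$ a carrier $e(a)$ on level $\ell_q$, using no carrier more than three times. Set

$$\xi_a=r_a-\theta_a\xi_{e(a)},\qquad \theta_a=\operatorname{Cov}(r_a,\xi_j)/g_{e(a)} .$$

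Then $g_a=0$, so (1) holds on these intermediate levels.

To obtain VAR equations, substitute $r_{a'}=\xi_{a'}+\theta_{a'}\xi_{e(a')}$ for each masked parent $a'$. If $e(a')$ is on level $\ell_q$, the child of $a'$ is on a level at least $\ell_{q-1}$. All lags therefore lie in $[1,K]$.

**Step 5: the remaining levels.** Assign $\ell_0,\dots,\ell_{p-1}$ to the pools, at most $d$ levels to each. Using the pool assigned to $\ell_{q-1}$, write

$$\sum_{\lambda(a)=\ell_{q-1}}g_a\mathbf c_a=-\sum_{m\in\text{pool}}\beta_m\mathbf c_m .$$

Give each member $m$ a link from a carrier $e$ on level $\ell_q$, with lag $\ell_q-\ell_{q-1}$ and coefficient $\beta_m/g_e$. Since $N\le bn_1$, no carrier needs more than $b$ such links.

This link contributes $\beta_m$ to $\operatorname{Cov}(x_{m,t-\tau},x_{j,t})$ at $\tau=\ell_{q-1}$, and nothing at other lags. Pool members have no level of their own and no outgoing links, so they affect no other source and the network remains acyclic. All sensor covariances of $x_j$ now vanish, and $x_j$ is cloaked.

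**Step 6: counting.** A tree vertex has at most $2b+1\le d$ incoming coefficients. For a root, this count includes the link added by Lemma 1. A pool member has at most $d$, and a carrier at most one. A carrier has at most $6+b+1+1\le d$ outgoing coefficients, for masks, pools, the next carrier and the tree. Every other source has at most one.

We have $n_1\le N$, $p\le2N$ and $p-1\le\log(2N)/(K\log b)$. One copy therefore uses at most

$$2N+(3N+1)+(p-1)\Big(\frac{2N}b+1\Big)+N\Big\lceil\frac pd\Big\rceil\ \le\ 8N+\frac{3N\log(2N)}{Kb\log b}$$

sources. For $d\ge10$ we have $b\ge d/10$ and $\log b\ge\frac14\log d$. Both copies thus use at most

$$16N+\frac{240N\log M}{Kd\log d}\le\frac{256N}{\mu}\le M$$

sources. Section 4.3 completes the proof. ∎

### A.2. Proof of Theorem 2(a)

There may now be no spare sources to serve as interior vertices. We create them by rotating pairs of sources.

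Let $b=\lfloor(d-2)/4\rfloor$, and take $\mathbf u\ne0$ with $C\mathbf u=0$. Partition the sources into pairs, with one singleton if $M$ is odd, so that some pair $B_0=\{a,a'\}$ has $u_{a'}\ne0$. Let $B_*$ be another pair.

In each block $B$, choose orthonormal coordinates $(p_B,h_B)$ in which $\mathbf u_B$ becomes $(\nu_B,0)$, where $\nu_B=\|\mathbf u_B\|_2$. A singleton has only $p_B$. This change of coordinates preserves stability and $Q=I$. The transformed lead field satisfies $\sum_B\nu_B\mathbf c_{p_B}=0$.

Arrange the blocks with $\nu_B>0$ in a $b$-ary in-tree in breadth-first order, with root $B_0$. If $B_*$ or the singleton occurs, call it *special* and place it at the end of the order, so that it is a leaf. The depth is at most $K-2$.

For blocks in the tree, put $p_B$ on level $K-1$ with $\xi_{p_B}=\omega_{p_B}$. For a special block, set $r_B=\nu_B\xi_{p_B}$. For every other block in the tree, put $h_B$ on the level equal to the depth of $B$, and set

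$$r_B=\omega_{h_B}+\nu_B\xi_{p_B}+\sum_{B'\text{ parent of }B}r_{B'},\qquad \xi_{h_B}=r_B-\theta_B\xi_{p_B},\qquad \theta_B=\frac{\operatorname{Var}(r_B)}{\nu_B}.$$

Substituting for $r_{B'}$ as in Step 4 gives a layered network. For $s_t=r_{B_0}$ we have $g_{p_B}=\nu_B$ and $\operatorname{Cov}(r_B,s_t)=\operatorname{Var}(r_B)$, so $g_{h_B}=0$. By (1), $s$ is cloaked.

Since $s_t=\xi_{h_{B_0}}+\theta_{B_0}\xi_{p_{B_0}}$, we can write $s=Fx_a+F'x_{a'}$ with filters supported on lags $0$ and $K-1$. The coordinate $h_{B_0}$ is a nonzero multiple of $\zeta=x_a-(u_a/u_{a'})x_{a'}$. Hence $F\ne0$, and $\zeta$ is uncorrelated with $s$ at all lags.

Give the unused coordinate $i=h_{B_*}$ the equation $x_{i,t}=(F\zeta)_{t-1}+w_{i,t}$. The signal $s$ remains cloaked. By Lemma 1, the two networks

$$x_{i,t}=(F\zeta)_{t-1}\pm s_{t-1}+w_{i,t},\qquad Q=I,$$

are stable and equivalent to each other.

Return to the original coordinates. With the minus sign, $x_a$ cancels, so $a$ has no link to either source in $B_*$. With the plus sign, $x_a$ enters through $2F$, so $a$ has a link to at least one of them.

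Each source has at most $4b+2\le d$ incoming coefficients: two from its own block and four from each block feeding it. It has at most six outgoing coefficients. ∎

## Appendix B. Upper Bounds

We use a dimension count of the kind used in phase retrieval by Balan et al. (2006). It rests on the following standard consequence of semialgebraic dimension theory (Bochnak et al., 1998).

**Fact.** *Consider a semialgebraic family of subsets of $\mathbb R^{N\times M}$, each of codimension at least $e$. If its index set has dimension less than $e$, then its union has measure zero.*

A $d$-sparse network has at most $(d+1)M$ free parameters on each of finitely many supports. Put

$$k=\lceil6(d+1)M/N\rceil,\qquad \beta=8(d+1)^4k .$$

Rational functions below have real coefficients.

**Lemma 2.** *Suppose $20\le N\le M$ and $k\le N/2$. For almost every $C$ the following holds. If two distinct stable $d$-sparse networks are equivalent, then the spectrum of one of them satisfies $CS(z)\mathbf f(z)\equiv0$ for a nonzero rational vector $\mathbf f$ with fewer than $\beta$ nonzero coordinates.*

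*Proof.* Let $S\ne S'$ be the two spectra, and let $\Omega=S^{-1}-S'^{-1}$. Since $S^{-1}(z)=\mathcal A(1/z)^\top Q^{-1}\mathcal A(z)$, each row and column of $\Omega$ has at most $D=2(d+1)^2$ nonzero entries. Equivalence gives the identity of rational functions

$$CS'\Omega SC^\top=C(S'-S)C^\top=0. \tag{2}$$

Suppose first that $\Omega$ has at least $\beta=2D^2k$ nonzero entries. Choose one, in position $(a,b)$. Discard all entries in the rows $a'$ with $\Omega_{a'b}\ne0$ and in the columns $b'$ with $\Omega_{ab'}\ne0$. This discards at most $2D^2$ nonzero entries. Repeating the step gives a nonsingular diagonal $k\times k$ submatrix. At some real $z_0$, the matrix $Y=S'(z_0)-S(z_0)$ therefore has rank $r\ge k$.

Fix such a $Y$. Let $C_1,C_2$ be disjoint groups of $n=\lfloor N/2\rfloor$ rows of $C$. The condition $\operatorname{rank}(C_1Y)=l$ has codimension $(n-l)(r-l)$. Given such a $C_1$, the equation $C_1YC_2^\top=0$ imposes $nl$ independent conditions on $C_2$. The total is at least $nk$ if $l\ge k$. If $l<k$, it is at least $nk-l(k-l)\ge3nk/4$.

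The matrices $Y$ depend on at most $2(d+1)M+1$ parameters, and

$$\frac{3nk}4\ \ge\ \frac94\Big(1-\frac1N\Big)(d+1)M\ >\ 2(d+1)M+1 .$$

By the Fact, this case occurs only for $C$ in a null set.

Otherwise, the set $B$ of nonzero rows of $\Omega$ has $0<|B|<\beta$. It is also the set of nonzero columns, because $\Omega(z)^\top=\Omega(1/z)$. Since $S(z)^\top=S(1/z)$, equation (2) becomes

$$[CS'(z)]_{:,B}\ \Omega_{B,B}(z)\ \big([CS(1/z)]_{:,B}\big)^\top=0 .$$

The middle factor is nonzero. So one of $[CS']_{:,B}$ and $[CS]_{:,B}$ has dependent columns over $\mathbb R(z)$. ∎

For a rational vector $\mathbf u$, let $\dim\mathbf u$ be the dimension of the real span of its coordinate functions. This is also the dimension of the span of its values on any cofinite set of real points where it is defined.

**Lemma 3.** *For a stable $d$-sparse network and $\mathbf u=S\mathbf f\ne0$,*

$$|\operatorname{supp}\mathbf u|\le(d+1)^{(K+2)\dim\mathbf u-2}\,|\operatorname{supp}\mathbf f| .$$

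*Proof.* Let $\mathbf v=Q^{-1}\mathcal A(z)\mathbf u$. If $u_a\ne0$ and $v_a=0$, then

$$u_a=\sum_b\sum_{h=1}^K[A_h]_{ab}\,z^hu_b .$$

Some parent $b$ of $a$ therefore has $u_b\ne0$, with strictly smaller order at $z=0$ than $u_a$. Continue from $b$ until $\operatorname{supp}\mathbf v$ is reached. Rational functions of distinct orders are linearly independent over $\mathbb R$, so this chain has at most $\dim\mathbf u$ vertices. Each source has at most $d$ children, and hence

$$|\operatorname{supp}\mathbf u|\le(d+1)^{\dim\mathbf u-1}|\operatorname{supp}\mathbf v| .$$

Next, $\mathcal A(1/z)^\top\mathbf v=\mathbf f$. The same argument at $z=\infty$, with links reversed, gives

$$|\operatorname{supp}\mathbf v|\le(d+1)^{\dim\mathbf v-1}|\operatorname{supp}\mathbf f| .$$

Every $v_a$ is a real combination of the functions $z^hu_b$ with $0\le h\le K$. Thus $\dim\mathbf v\le(K+1)\dim\mathbf u$, and the claim follows. ∎

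For almost every $C$, any $N$ columns are independent. In the situation of Lemma 2, the vector $\mathbf u=S\mathbf f$ is nonzero and satisfies $C\mathbf u=0$, so it has more than $N$ nonzero coordinates. Lemma 3 then gives

$$N<\beta\,(d+1)^{(K+2)\dim\mathbf u-2}. \tag{3}$$

**Proof of Theorem 1(b).** The case $N=M$ is immediate. Otherwise $\mu=Kd\log d/\log M<1$, so $d\le\log M$ and $N\ge M/\log M$. Thus $\beta=O(\log^6M)$ with an absolute constant. For large $M$, Lemma 2 applies and $N/\beta\ge\sqrt M$. By (3), two distinct equivalent networks would give

$$\dim\mathbf u\ \ge\ p:=\Big\lceil\frac{\log M}{2(K+2)\log(d+1)}\Big\rceil .$$

There would then be real points $z_1,\dots,z_p$ for which the vectors $S(z_l)\mathbf f(z_l)$ are independent and lie in $\ker C$.

Each such tuple of vectors imposes $pN$ independent linear conditions on $C$. The tuples depend on at most $(d+1)M+p\beta$ parameters, namely the network, the points, and the values $\mathbf f(z_l)$. We have $K+2\le3K$, and $(d+1)\log(d+1)\le1.15\,d\log d$ for $d\ge10$. Therefore

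$$p(N-\beta)\ \ge\ \frac{pN}2\ \ge\ \frac{14Kd\log d}{4(K+2)\log(d+1)}\,M\ >\ (d+1)M .$$

By the Fact, these $C$ form a null set. ∎

**Proof of Theorem 2(b).** Take $N=M-1$. Then $k\le7(d+1)$, Lemma 2 applies, and $\beta\le56(d+1)^5$. For almost every $C$ the kernel is a line, so $\dim\mathbf u=1$. Two distinct equivalent networks would give $M\le56(d+1)^{K+5}<(d+1)^{K+7}$ by (3). This contradicts the hypothesis. ∎

## Appendix C. Proof of Theorem 3

We need a known maximum-volume bound (see de Hoog and Mattheij, 2007; Avron and Boutsidis, 2013; Mikhalev and Oseledets, 2018).

**Lemma 4.** *Let $m\ge2N$. Any finite family of at least $m$ vectors in $\mathbb R^N$ has a subfamily of size $m$, with matrix $C_P$, such that every other member $\mathbf c$ lies in its span and satisfies $\|C_P^+\mathbf c\|_2^2\le2N/m$.*

*Proof.* Work in the span of the family, of dimension $r\le N$; the case $r=0$ is trivial. Choose $P$ to maximize $\Delta=\det(C_PC_P^\top)$. Adding $\mathbf c$ multiplies this determinant by $1+\|C_P^+\mathbf c\|_2^2$. Sum the determinants over the $m+1$ ways to delete one vector from the enlarged family. The Cauchy–Binet formula and maximality give

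$$(m+1-r)\big(1+\|C_P^+\mathbf c\|_2^2\big)\Delta\le(m+1)\Delta .$$

Thus $\|C_P^+\mathbf c\|_2^2\le r/(m+1-r)\le2N/m$. ∎

As in Appendix A.1, we build two disjoint copies of one construction and describe the copy that cloaks $x_j$. All links have lag one, and all trees are complete and $d$-ary.

**Step 1: the graph.** Let $L$ be the largest integer with $d^{L+1}\le M/\log^2M$. Put $\ell=1+\lceil\log_d(2L)\rceil$ and $\Lambda=L+\ell+1$. For large $M$ we have $\ell\le L-2$ and $d^L\ge2N$. For $0\le\tau<\Lambda$, let

$$h_\tau=\lceil(\Lambda-1-\tau)/2\rceil,\qquad k_\tau=\tau+h_\tau-\ell .$$

Then $k_\tau+h_\tau\in\{L,L+1\}$ and $1\le k_\tau\le L$. Exactly two values of $\tau$ have $k_\tau=L$.

Source $j$ is on level 0. Its only parent is the root of an in-tree, the *trunk*, whose leaves are on level $\ell$. There are at least $2L\ge\Lambda+1$ such leaves. We use $\Lambda+1$ of them as roots of the following branches.

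- Branch $\tau<\Lambda$ is an in-tree of depth $k_\tau$. Each of its leaves has a private parent, called a *port*. Each port has a second child, which is the root of an out-tree of depth $h_\tau$. The $d^{k_\tau+h_\tau}$ leaves of these out-trees lie on level $\tau$ and form pool $\tau$.
- Branch $\Lambda$ is an in-tree of depth $L+1$. Its leaves lie on level $\Lambda$ and form pool $\Lambda$.

The two copies use $O(Ld^{L+1})=O(M/\log M)$ sources. Choose the sources of all pools successively by Lemma 4, each time among the sources not yet chosen. Their union is the exceptional set. Take any $i\ne j$ outside it, and fill the remaining positions with arbitrary distinct sources outside it.

Averaging over independent signs gives the following property for each pool $P$.

> **Balancing.** Given magnitudes $|g_a|$ on sources outside the pools, one can choose their signs and a vector $\mathbf u$ so that $\sum_ag_a\mathbf c_a+C_P\mathbf u=0$ and $\|\mathbf u\|_2^2\le2Nd^{-L}\sum_ag_a^2$.

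**Step 2: weights.** Ignoring directions, the graph is a tree containing $j$. We assign numbers $\pi_a$ to its vertices, with $\pi_j=1$. An edge receives the value at its end farther from $j$ divided by the value at its nearer end, with $0/0=0$. Thus $\pi_a$ is the product of the weights on the path from $a$ to $j$.

The ancestors of $j$ form an in-tree, so the parents of any ancestor are independent. Ports have variance one. With $s_t=\xi_j$, this gives

$$g_a=\pi_a\operatorname{Var}(\xi_a)\ \text{ for } j \text{ and its ancestors},\qquad g_a=\pi_a\ \text{ on the out-trees}.$$

The variances do not depend on the signs of the $\pi_a$.

Say that a tree *carries* a vector on its leaves if those are its leaf values and the other magnitudes follow this rule. At a vertex $k$ steps from the leaves, $|\pi_a|$ is $\rho^{-k}$ times the Euclidean norm of the leaf values in its subtree. The $d$ edges leading from a vertex toward the leaves then have weights of Euclidean norm at most $\rho$, whatever the signs.

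Put

$$\kappa=\tfrac\rho2\sqrt{1-\rho^2},\qquad \theta=\frac{\kappa\rho^{\ell-1}}{\sqrt{2L}},\qquad H=1+L\log d .$$

The in-tree of branch $\tau<\Lambda$ carries the magnitudes $\theta\rho^{k_\tau}/\sqrt{mH}$, for $m=1,\dots,d^{k_\tau}$. Since $\sum_m1/m\le H$, its root has $|\pi|\le\theta$. Each port receives $\rho/\sqrt2$ times the magnitude of its leaf.

**Step 3: the top level.** Apart from pool $\Lambda$, level $\Lambda$ contains only the ports of two branches. These have $\sum g_a^2\le\theta^2\rho^{2L+2}$. Balancing gives a vector $\mathbf u$ with $\|\mathbf u\|_2\le\theta\rho^{L+1}$. Let branch $\Lambda$ carry it. Then (1) holds on level $\Lambda$, and the root of this branch has $|\pi|\le\theta$.

Let the trunk carry the values at the branch roots, with zeros at unused leaves. The link into $j$ then has weight at most $\kappa$ in absolute value. All ancestor magnitudes are now fixed. By induction along the in-tree, every ancestor has variance at most $(1-\rho^2)^{-1}$, and the ancestors on any level have $\sum\pi_a^2\le1$. In particular $\operatorname{Var}(\xi_j)\le2$.

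**Step 4: the other levels.** Treat $\tau=0,1,\dots,\Lambda-1$ in order. We show inductively that each link from a port to its out-tree has weight at most $\rho/\sqrt2$ in absolute value.

Outside pool $\tau$, level $\tau$ contains only $j$ or its ancestors, and out-tree vertices of earlier branches. The magnitudes of the latter are already fixed. Their squares sum to at most the sum of $\pi^2$ over all ports, which is at most $2L\theta^2\le1$. Balancing fixes the signs on level $\tau$ and gives a vector $\mathbf u$ on pool $\tau$ with

$$\|\mathbf u\|_2^2\ \le\ \frac{4N}{d^L(1-\rho^2)^2}\ \le\ \frac{\theta^2\rho^{2L+6}}{4H}. \tag{4}$$

On level 0, we reverse all signs if necessary to keep $\pi_j=1$.

To check the second inequality in (4), note that $\rho^{2(\ell-1)}\ge d^{-(\ell-1)}\ge1/(2dL)$. So it suffices that $N\le c'(d\rho^2)^L/L^3$ for a suitable $c'=c'(d,\rho)>0$. This follows from the hypothesis on $N$, because $L=O(\log M)$ and

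$$(d\rho^2)^L=(d^L)^\gamma\ge\frac{M^\gamma}{d^2\log^2M}.$$

Split pool $\tau$ into $d^{k_\tau}$ blocks of size $d^{h_\tau}$, ordered by decreasing norm of $\mathbf u$. The $m$th block has norm at most $\|\mathbf u\|_2/\sqrt m$. Make it the leaf set of the out-tree at port $m$, and let that tree carry its values. By (4), the root of this tree has

$$|\pi|\le\frac{\theta\rho^{L+3-h_\tau}}{2\sqrt{mH}}\le\frac{\theta\rho^{k_\tau+2}}{2\sqrt{mH}}=\frac\rho{\sqrt2}\,|\pi_{\text{port }m}| .$$

This completes the induction and gives (1) on level $\tau$. Later steps change no covariance on this level. Hence $x_j$ is cloaked.

**Step 5: the norm.** Apply Section 4.3 with $\alpha=\rho/2$. In each of the three networks, partition the links into the following groups:

- the links into a vertex of the trunk or of a branch in-tree, other than links from ports;
- the two links out of a port;
- the links out of an out-tree vertex;
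- the links into $i$, and the links into $j$.

Each group lies in one row or one column of $A_1$. It has at most $d$ entries and Euclidean norm at most $\rho$. Different groups use disjoint rows and disjoint columns. Hence $A_1$ is $d$-sparse and $\|A_1\|_2\le\rho$. ∎
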